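\documentclass[10pt,journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{lemma}{Lemma}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\bigO}{\mathcal{O}}

\begin{document}
\title{Event-triggered Control for Nonlinear Systems with Center Manifolds: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this work, we give a short proof of the main results of Saradagi, Muralidharan, Mahindrakar and Tallapragada on event-triggered control near an equilibrium with a center manifold. As in their work, the center variable has no linear dynamics and the reduced system is dissipative of order $p>1$. Their triggering conditions then give local ultimate boundedness and, for controllers that are linear in the stable coordinates alone, local asymptotic stability, with a uniform positive lower bound on the inter-event times in both cases. The proof rests on an order count for a continuously differentiable Lyapunov function and on the mean value inequality. It uses neither nonsmooth analysis nor comparison equations, and it covers the whole original range of the threshold parameter. The same argument handles approximations of the center manifold with error of order $p+1$, and shows that lowering one exponent in the threshold gives asymptotic stability without the restriction on the controller.
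\end{abstract}

\section{Introduction}
Processor time and communication bandwidth are scarce in many feedback systems. Event-triggered control saves both by recomputing the input only when the last sample of the state has become too inaccurate. Two things must be proved about such a scheme: stability survives the sampling, and events do not come arbitrarily close together. The standard approach \cite{tabuada,postoyan} derives both from input-to-state stability, under a Lipschitz condition on the comparison functions. This condition can fail near an equilibrium with a center manifold, where convergence is slower than exponential.

Saradagi, Muralidharan, Mahindrakar and Tallapragada \cite{source}, continuing \cite{cdc}, overcame this difficulty with the threshold $\sigma(\norm{w}+\norm{y}^{p+1})$. Here $y$ is the center variable, whose linear dynamics is assumed to vanish, $w$ is the deviation from the center manifold, and $p>1$ is the order of dissipation of the reduced system. Their main results are Zeno-free local asymptotic stability for controllers that are linear in the stable coordinates alone \cite[Prop.~3]{source} and, when events are suspended in a small ball, Zeno-free local ultimate boundedness for general controllers \cite[Prop.~4]{source}. (Numbering and comparisons refer to the arXiv version.)

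We know of no proof other than theirs. It first derives an input-to-state estimate for a nonsmooth Lyapunov function, which involves subdifferentials and the balancing of several auxiliary constants. It then differentiates the ratio of the error to the threshold and solves a Riccati comparison equation. The second result takes a further comparison argument and an ultimate boundedness theorem.

Several earlier ideas enter our argument. The coordinate $w$ and the nonsmooth Lyapunov function of \cite{source} come from Khalil's proof of the reduction theorem \cite[Thm.~8.2]{khalil}. We keep the coordinate and modify the function. Smooth composite Lyapunov functions were used by Saberi and Khalil \cite{saberi} for singular perturbations and by Jones and Peet \cite{jones} for center manifolds, in both cases without sampling. Taking powers of Lyapunov functions and discarding terms of higher weighted order are familiar from homogeneous systems \cite{rosier}. Positive dwell times with non-exponential convergence were obtained in \cite{proskurnikov} for a different trigger, which monitors a control Lyapunov function.

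The main contribution of this work is a proof of both results of \cite{source} from two short lemmas. In the first, each term of the Lyapunov function is raised to the power $1+1/p$. The function becomes continuously differentiable, and one order count shows that all coupling terms are negligible. In the second, the error is compared with the largest value of the threshold between two events, so no quotient is differentiated and no differential equation is solved. From center manifold theory we use only the existence of the manifold, which is needed to state the results. The same lemmas give the versions with a sufficiently accurate approximate manifold, whose proofs are only outlined in \cite{source}. They also show that the exponent $p$, in place of $p+1$, gives asymptotic stability for general controllers. We do not revisit the results of \cite{source} on the case $p\le1$ or on thresholds that ignore the center manifold.

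Section \ref{sec:not} fixes the notation. Section \ref{sec:setup} describes the systems and proves the Lyapunov estimate. Section \ref{sec:etc} proves the main results, Section \ref{sec:approx} treats approximate center manifolds, and Section \ref{sec:conc} concludes.

\section{Notations and preliminaries}\label{sec:not}
The column vector obtained by stacking $y$ and $w$ is $(y;w)$, the Jacobian of a map $h$ is $Dh$, and $\norm{\cdot}$ is the Euclidean norm or its induced matrix norm. For a symmetric positive definite matrix $P$, written $P\succ0$, we put $\norm{w}_P=\sqrt{w^\top Pw}$. The closed ball of radius $r$ about the origin is $\mathcal B_r$. The symbols $\bigO$ and $o$ refer to estimates near the origin. They may depend on the system and the design parameters, but never on the time or the trajectory.

\begin{definition}
An implementation is Zeno-free on a set $S$ if there is $\tau>0$ such that every trajectory starting in $S$ exists for all future time and its consecutive events are at least $\tau$ apart.
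\end{definition}

\section{Problem setup}\label{sec:setup}
In this section, we recall the setting of \cite[Props.~3 and 4]{source} and construct the Lyapunov function. The plant is
\begin{equation}\label{plant}
\begin{aligned}
\dot y&=\tilde g_1(y,z,u),\\
\dot z&=A_2z+B_2u+\tilde g_2(y,z,u),
\end{aligned}
\end{equation}
where $y\in\mathbb R^k$, $z\in\mathbb R^{n-k}$, $u\in\mathbb R^m$, and $\tilde g_1,\tilde g_2$ are $C^2$ maps that vanish at the origin together with their first derivatives.

\subsection{Choice of a controller}
The controller is $u=K_{11}z+K_{12}y+K_n(y)$, where $A_K=A_2+B_2K_{11}$ is Hurwitz, $K_n$ is $C^1$ and $K_n(0)=0$. Put $E=-A_K^{-1}B_2K_{12}$ and introduce the stable coordinates $v=z-Ey$. In terms of $x=(y;v)$, we write \eqref{plant} as $\dot x=f(x,u)$ and the controller as
\[
\kappa(x)=K_1x+K_n(y),\quad K_1=[\,K_{12}+K_{11}E\;\;\;K_{11}\,].
\]

\subsection{Background from center manifold theory}
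As in \cite{source}, the hypothesis of the following classical theorem is assumed throughout.

\begin{theorem}[Existence of a center manifold {\cite[Ch.~1, Thm.~1]{carr}}]
Suppose that $f(x,\kappa(x))$ is $C^2$ and has linear part $(0;A_Kv)$ at the origin. Then there is a $C^2$ map $h$, defined near $y=0$, with $h(0)=0$ and $Dh(0)=0$, whose graph $v=h(y)$ is locally invariant for $\dot x=f(x,\kappa(x))$.
\end{theorem}

In particular $Dh(y)=\bigO(\norm y)$, a bound that is also used in \cite{source}. We write $\dot y=g(y)$ for the reduced system, that is, the dynamics on the graph of $h$.

\begin{assumption}\label{as:red}
There are $p>1$ and $k_5,k_6>0$ such that, near $y=0$,
\[
\norm{g(y)}\le k_5\norm y^p,\qquad y^\top g(y)\le-k_6\norm y^{p+1}.
\]
\end{assumption}

\subsection{Event-based control and measurement errors}
Between consecutive event times $t_i$ and $t_{i+1}$ the input is $\kappa(x(t_i))=\kappa(x+e)$, where $e=(e_y;e_v)=x(t_i)-x$. If $\tilde f$ denotes the nonlinear part of $f$, then
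\begin{equation}\label{xdot}
\begin{aligned}
\dot x&=(0;A_Kv+B_2K_1e)+R(x,e),\\
R(x,e)&=\tilde f(x,\kappa(x+e))+(0;B_2K_n(y+e_y)).
\end{aligned}
\end{equation}
Both terms of $R$ have Jacobian $\bigO(\norm{(x;e)})$. For the first, this is the chain rule. The second equals $R(x+e,0)-\tilde f(x+e,\kappa(x+e))$, and $R(\cdot,0)$ is $C^2$ with zero derivative at the origin.

Let $w=v-h(y)$ and $\xi=(y;w)$. The map $x\mapsto\xi$ is a local diffeomorphism fixing the origin, so stability can be studied in $\xi$. Its Jacobian $J(y)$ is bounded and fixes every vector with zero $y$-component. By invariance, $\dot\xi=(g(y);0)$ when $w=0$ and $e=0$. Multiplying \eqref{xdot} by $J(y)$ and subtracting this special case gives
\begin{equation}\label{loop}
\dot y=g(y)+N_1,\qquad \dot w=A_Kw+B_2K_1e+N_2,
\end{equation}
with $N=(N_1;N_2)=J(y)[R(x,e)-R((y;h(y)),0)]$. By the mean value inequality,
\begin{equation}\label{rem}
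N=\bigO\big(\norm{(\xi;e)}\,\norm{(w;e)}\big).
\end{equation}

\subsection{A continuously differentiable Lyapunov function}
Fix $P,Q\succ0$ with $A_K^\top P+PA_K=-Q$, and fix $\sigma>0$ such that
\begin{equation}\label{sigma}
\gamma:=\tfrac12\lambda_{\min}(Q)-\sigma\norm{PB_2K_1}>0.
\end{equation}
This includes every $\sigma$ allowed in \cite{source}, where the upper bound on $\sigma$ carries the additional factor $(1-s_f)\sqrt{\lambda_{\min}(P)/\lambda_{\max}(P)}$ with $s_f\in(0,1)$. Define
\begin{equation}\label{V}
V(\xi)=\norm y^q+\norm w_P^q,\qquad q=1+1/p.
\end{equation}
Since $q>1$, the function $V$ is $C^1$. Its gradient is $q\,(\norm y^{q-2}y;\norm w_P^{q-2}Pw)$, each block being zero where its variable vanishes.

\begin{lemma}\label{lem:V}
Let Assumption \ref{as:red} hold and let $b>0$. There are $c>0$ and $\delta\in(0,1)$ such that, along \eqref{loop},
\[
\dot V\le-c\,\big(\norm y^{p+1/p}+\norm w^q\big)
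\]
whenever $\norm\xi<\delta$ and $\norm e\le\sigma\norm w+b\norm y^p$.
\end{lemma}

\begin{proof}
Define $\omega\ge0$ by $\omega^{p+1}=\norm y^{p+1/p}+\norm w^q$. Since $pq=p+1>p+1/p$, we have
\[
\norm w\le\omega^p,\qquad y=o(\omega)\quad\text{as }\xi\to0.
\]
Hence $\norm e\le\sigma\norm w+o(\omega^p)$, and \eqref{rem} gives $N=o(\omega^{p+1})$. By Assumption \ref{as:red} and \eqref{sigma},
\begin{align*}
\dot V/q&=\norm y^{q-2}y^\top\dot y+\norm w_P^{q-2}w^\top P\dot w\\
&\le-k_6\norm y^{p+1/p}+o(\omega^{p+1})\\
&\quad+\norm w_P^{q-2}\norm w\,\big(-\gamma\norm w+o(\omega^p)\big).
\end{align*}
The factor $\norm w_P^{q-2}\norm w$ lies between two positive multiples of $\norm w^{1/p}$, and $\norm w^{1/p}\le\omega$. Therefore $\dot V\le-2c\,\omega^{p+1}+o(\omega^{p+1})$ for some $c>0$.
\end{proof}

From now on, $S_v=\{V\le c_0\}$, where $c_0>0$ is so small that this compact set lies in $\{\norm\xi<\delta\}$ and the local estimates above hold on it. We take $b=\sigma$ until Section \ref{sec:approx}.

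\begin{remark}
The choice $q=1$ in \eqref{V} is the nonsmooth function of \cite{source}. The choice $q=2$ can fail even without sampling: for $\dot y=-y^5+yw$, $\dot w=-w$, the function $y^2+w^2$ increases at $w=y^2/2$ for small $y\ne0$. The function $\norm y^{p+1}+\norm w_P^2$, of the type used in \cite{saberi,jones}, is not comparable to a power of $\norm\xi$, a property that we use in Proposition \ref{prop:ub}.
\end{remark}

\section{Event-triggered control}\label{sec:etc}
In this section, we prove the two main results of \cite{source} and one extension. Unless stated otherwise, the initial time $t_0$ is an event, and $t_{i+1}$ is the first time after $t_i$ at which the triggering condition holds, or $\infty$ if there is none. If $x(t_i)=0$, the state rests at the origin with zero input and no further event is generated. The next lemma takes the place of the Riccati equation.

\begin{lemma}\label{lem:T}
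Let $\nu>1$, $a,L>0$ and $\rho=\norm w+\norm y^\nu$. Suppose that $y,w,e$ are $C^1$ on $[t_i,t_i+T]$, with $e(t_i)=0$, $\rho(t_i)>0$ and
\begin{equation}\label{rate}
\norm{\dot e}+\norm{\dot w}+\nu\norm y^{\nu-1}\norm{\dot y}\le L\rho.
\end{equation}
If $\norm e\ge a\rho$ at time $t_i+T$, then $T\ge a/(L(1+a))$.
\end{lemma}

\begin{proof}
Let $M>0$ be the maximum of $\rho$ on the interval. By \eqref{rate}, neither $e$ nor $\rho$ varies by more than $LMT$ there. At time $t_i+T$ we thus have
\[
a(M-LMT)\le a\rho\le\norm e\le LMT.
\]
Dividing by $M$ gives the claim.
\end{proof}

A bound of the same form was obtained from a comparison equation in \cite[Thm.~III.1]{tabuada}, for thresholds proportional to $\norm x$.

\begin{assumption}\label{as:ctrl}
The controller is $\kappa(x)=K_{11}v$, that is, $K_n=0$ and $K_1=[\,0\;\;K_{11}\,]$.
\end{assumption}

\begin{proposition}[cf.\ {\cite[Prop.~3]{source}}]\label{prop:as}
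Let Assumptions \ref{as:red} and \ref{as:ctrl} hold and let $\sigma$ satisfy \eqref{sigma}. Under the triggering condition
\[
\norm{e_v}\ge\sigma\big(\norm w+\norm y^{p+1}\big),
\]
the origin is asymptotically stable and attracts $S_v$, and the implementation is Zeno-free on $S_v$.
\end{proposition}

\begin{proof}
The input does not depend on $e_y$, so we may take $e=(0;e_v)$ in \eqref{loop} and \eqref{rem}. Put $\rho=\norm w+\norm y^{p+1}$. Between events $\norm e\le\sigma\rho$, so by Lemma \ref{lem:V} the function $V$ is nonincreasing and a trajectory starting in $S_v$ stays there.

By \eqref{loop} and \eqref{rem}, $\dot w=\bigO(\rho)$ and $\dot y=\bigO(\norm y^p+\rho)$. Hence
\[
\norm y\,\norm{\dot y}=\bigO(\rho),\qquad \dot e_v=-\dot w-Dh(y)\dot y=\bigO(\rho).
\]
Thus \eqref{rate} holds with $\nu=p+1$ and a single constant $L$ on $S_v$. Lemma \ref{lem:T} gives
\[
t_{i+1}-t_i\ge\frac{\sigma}{L(1+\sigma)}\qquad\text{for all }i\ge0.
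\]
As $S_v$ is compact, the trajectory exists for all $t\ge t_0$. The origin is stable because $V$ is nonincreasing. Finally, $V\to0$, because Lemma \ref{lem:V} bounds $\dot V$ by a negative constant on each set $\{\varepsilon\le V\le c_0\}$ with $\varepsilon>0$.
\end{proof}

\subsection{Triggering rule for local ultimate boundedness}
We now drop Assumption \ref{as:ctrl}. Put
\begin{align*}
a_1&=\min\big(1,\sqrt{\lambda_{\min}(P)}\big),\\
a_2&=\sqrt2\max\big(1,\sqrt{\lambda_{\max}(P)}\big).
\end{align*}
Given a desired ultimate bound $r_s>0$ for $\xi$, the rule of \cite{source} suspends events inside the ball of radius $r_1=a_1r_s/a_2$. The input is zero on $[t_0,t_1)$, and the events are
\begin{equation}\label{dead}
\begin{aligned}
t_1&=\min\{t\ge t_0:\norm\xi\ge r_1\},\\
t_{i+1}&=\min\{t\ge t_i:\norm\xi\ge r_1\text{ and}\\
&\qquad\qquad\norm e\ge\sigma(\norm w+\norm y^{p+1})\},\quad i\ge1.
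\end{aligned}
\end{equation}
In \cite{source}, events are also restricted to the invariant neighbourhood produced by the proof. This makes no difference, since trajectories never leave it.

\begin{proposition}[cf.\ {\cite[Prop.~4]{source}}]\label{prop:ub}
Let Assumption \ref{as:red} hold, let $\sigma$ satisfy \eqref{sigma} and let $\mathcal B_{r_s}\subset S_v$. Then \eqref{dead} is Zeno-free on $S_v$, and every trajectory starting in $S_v$ lies in $\mathcal B_{r_s}$ from some finite time on.
\end{proposition}

\begin{proof}
Since $1<q<2$,
\[
\big(\norm y^2+\norm w_P^2\big)^{1/2}\le V^{1/q}\le\norm y+\norm w_P,
\]
so $a_1\norm\xi\le V^{1/q}\le a_2\norm\xi$. With $c_1=(a_1r_s)^q$, it follows that
\[
\mathcal B_{r_1}\subset\{V\le c_1\}\subset\mathcal B_{r_s}\subset S_v.
\]
Put $\rho=\norm w+\norm y^{p+1}$. Whenever $V>c_1$ we have $\norm\xi>r_1$, hence $t\ge t_1$ and $\norm e\le\sigma\rho$. By Lemma \ref{lem:V}, $\max(V,c_1)$ is nonincreasing, the trajectory stays in $S_v$, and $\dot V$ is bounded by a negative constant as long as $V>c_1$.

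By compactness of $S_v$, there are $L',\rho_0>0$ such that $\norm{\dot e}=\norm{\dot x}\le L'$ between events and $\rho\ge\rho_0$ wherever $\norm\xi\ge r_1$. Thus $t_{i+1}-t_i\ge\sigma\rho_0/L'$ for all $i\ge1$. The trajectory therefore exists for all $t\ge t_0$, reaches $\{V\le c_1\}$ in finite time and remains there.
\end{proof}

\subsection{Triggering rule for general controllers}
Relaxing Assumption \ref{as:ctrl} while keeping asymptotic stability is listed as future work in \cite{source}. The obstacle is that $e_y$ moves at a speed of order $\norm y^p$, which is too fast for the threshold $\norm y^{p+1}$. Lemma \ref{lem:V} already allows a threshold of the right size.

\begin{proposition}\label{prop:gen}
Let Assumption \ref{as:red} hold and let $\sigma$ satisfy \eqref{sigma}. The conclusions of Proposition \ref{prop:as} hold, without Assumption \ref{as:ctrl}, under the triggering condition
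\[
\norm e\ge\sigma\big(\norm w+\norm y^p\big).
\]
\end{proposition}

\begin{proof}
Put $\rho=\norm w+\norm y^p$. Between events $\norm e\le\sigma\rho$, so Lemma \ref{lem:V} applies and $S_v$ is positively invariant. By \eqref{loop} and \eqref{rem}, $\dot\xi=\bigO(\rho)$, and hence $\dot e=-\dot x=\bigO(\rho)$. Lemma \ref{lem:T} applies with $\nu=p$ and $a=\sigma$, and we conclude as in Proposition \ref{prop:as}.
\end{proof}

\section{Event-triggered control with an approximate center manifold}\label{sec:approx}
In this section, the threshold is computed from $w^a=v-h^a(y)$, where $h^a$ is any continuous map with
\begin{equation}\label{approx}
\norm{h^a(y)-h(y)}\le C\norm y^s
\end{equation}
near $y=0$. Error conditions of this kind are used in \cite{haasdonk} for systems without sampling.

\begin{proposition}[cf.\ {\cite[Props.~6(2) and 7]{source}}]\label{prop:approx}
Replace $\norm w$ by $\norm{w^a}$ in the thresholds. With a possibly smaller set $S_v$, Proposition \ref{prop:as} remains true if $s\ge p+1$, and Propositions \ref{prop:ub} and \ref{prop:gen} remain true if $s\ge p$.
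\end{proposition}

\begin{proof}
Let $\nu\in\{p,p+1\}$ be the exponent in the threshold, and put $\rho=\norm w+\norm y^\nu$ and $\rho^a=\norm{w^a}+\norm y^\nu$. By \eqref{approx}, $|\rho^a-\rho|\le C\norm y^s$. As $s\ge p$, Lemma \ref{lem:V} applies with $b=\sigma(1+C)$ whenever $\norm e\le\sigma\rho^a$. Also, $\rho^a$ is continuous and vanishes only at the origin. The proof of Proposition \ref{prop:ub} uses nothing else about the threshold.

In the other two cases $s\ge\nu$, so $\rho/(1+C)\le\rho^a\le(1+C)\rho$. Hence $e=\bigO(\rho)$ between events, which gives \eqref{rate} as before, and Lemma \ref{lem:T} applies with $a=\sigma/(1+C)$.
\end{proof}

The corresponding statements in \cite{source} do not specify the order $s$. The argument outlined there needs $\norm y^s$ to be dominated by $\norm y^p$, and the examples there have $s=p+1$. The following example shows that the condition $s\ge p+1$ in Proposition \ref{prop:approx} cannot be weakened in general.

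\subsection{Example}
Let $2\le s<4$ and consider
\[
\dot y=-y^3,\qquad \dot v=u+|y|^s,\qquad \kappa(x)=-v.
\]
Here $p=3$, and \eqref{sigma} reads $\sigma<1$. Invariance gives $h(y)=|y|^s+h'(y)y^3$, so $h^a=0$ satisfies \eqref{approx}. Start from $(y_0;0)$ at $t_0=0$, with $y_0>0$. Until the first event, $u=0$, $y$ is positive and decreasing, and
\[
|e_v(t)|=|w^a(t)|=v(t)\ge t\,y(t)^s.
\]
Before that event we also have $(1-\sigma)v<\sigma y^4$. Therefore
\[
t_1\le\frac{\sigma}{1-\sigma}\,y_0^{4-s},
\]
which tends to zero with $y_0$. No lower bound on the inter-event times holds uniformly on a neighbourhood of the origin.

\section{Conclusions}\label{sec:conc}
In this work, the stability and ultimate boundedness results of \cite{source} were derived, under their original hypotheses, from an order count for the function \eqref{V} and the elementary Lemma \ref{lem:T}. The same lemmas cover sufficiently accurate approximations of the center manifold and, with the exponent $p$ in the threshold, give Zeno-free asymptotic stability for general controllers. All the results are local and rely on Assumption \ref{as:red}. Center variables with nonzero linear dynamics were not considered.

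\end{document}
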